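# A THRESHOLDED RELU UNIT STAYS ACTIVE UNDER DRIFT AT SMALL LEARNING RATES: A SHORT PROOF BY HAND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ReLU unit that follows a drifting teacher can go dormant. Anonymous (2026) prove that, in the large-dimension limit, a small enough learning rate prevents this and brings the unit to rest in an active state. Their proof is computer-assisted: it encloses a reduced trajectory by interval arithmetic, carries the full trajectory along a tube around it, and ends in an invariant box. We prove the whole theorem by hand. One correlation inequality shows that the squared distance to a constant unit, plus a multiple of the teacher overlap, decays to a small value. The same inequality stops the threshold from reaching the weight length. Near the constant unit the equations are affine up to a Gaussian tail, which gives convergence. The argument covers a wider range of learning rates than the original at every drift speed.

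## 1 INTRODUCTION

A ReLU unit learns only from the inputs on which it is active. Under a changing target many units become active on almost none, and the network learns less well as a result (Sokar et al., 2023; Dohare et al., 2024). Anonymous (2026) describe this dormancy for one unit by three differential equations. Their main theorem (their Proposition A.14) says that at each drift speed a sufficiently small learning rate keeps the unit active forever, and it locates the state at which the unit comes to rest.

The difficulty lies in the early part of the trajectory. The threshold first rises, which moves the unit toward dormancy, and only later falls. The existing proof certifies this turn by validated numerical integration, so checking it requires checking a program.

Question 1: can the rise of the threshold be bounded without computing the trajectory? Question 2: can convergence be proved without constructing an invariant box and differentiating each truncated Gaussian moment?

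We make three contributions. (1) We exclude dormancy with one Lyapunov function and one sign check, applied directly to the full equations. (2) We prove convergence in coordinates where a single tail estimate controls every nonlinear term. (3) We obtain explicit ranges of learning rates that contain the original range. Section 4 states the theorem, Section 5 compares the two proofs, and Appendix A holds the complete argument.

## 2 RELATED WORK

The theorem comes from the study of online learning under drift. Our answer to Question 1 adapts a method for fixed targets, and our answer to Question 2 combines classical tools.

**Online learning under drift.** The reduction of learning to a few order parameters follows Saad & Solla (1995), and the drifting teacher follows Biehl & Schwarze (1993). The thresholded model and the theorem are due to Anonymous (2026), whose proof is the only one we know. We keep two of their ideas: starting the solution by Peano's theorem, and splitting the late dynamics into linear regression and a remainder from the inactive inputs. We assume none of their lemmas.

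**Gradient descent on a single neuron.** The squared distance to a target neuron is a standard potential (Kakade et al., 2011; Yehudai & Shamir, 2020; Frei et al., 2020). For ReLU units its decrease is bounded below by a quadratic form over a set of active inputs, and we borrow that step. Cheridito et al. (2021) use a quadratic Lyapunov function for constant targets. Closest to our setting, Vardi et al. (2021) treat a neuron with a bias, and one of their arguments keeps it active by starting at a loss below that of the zero function. Our start fails that condition against the constant target we use, so we need a separate barrier, as well as a correction for the moving teacher.

**Correlation, scores and contraction.** Our correlation inequality is Chebyshev's association inequality for a positively dependent pair (see Lehmann, 1966). Differentiating a density in place of a discontinuous integrand is the score-function method (Glynn, 1990). Deducing convergence from the decay of the velocity is standard in contraction analysis (Lohmiller & Slotine, 1998). We derive the instance of each that we need.

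## 3 PRELIMINARIES

### 3.1 The order-parameter equations

A *state* is a triple $(Q,R,\theta)$ with $Q>0$ and $R^2\le Q$. Its entries are the squared weight length, the overlap with the teacher, and the threshold. At a state, the pre-activations $x$ of the unit and $y$ of the teacher are centered and jointly Gaussian, with variances $Q$ and $1$ and covariance $R$. Put

$$\tau=\max(y,0),\qquad \mathbb 1=\mathbb 1\{x>\theta\},\qquad \chi=(\tau-x+\theta)\,\mathbb 1 .$$

At learning rate $\eta>0$ and drift speed $\delta>0$, the state evolves in the learning time $\alpha$ by

$$\frac{dR}{d\alpha}=\eta\,\mathbb E[\chi y]-\delta R,\qquad \frac{dQ}{d\alpha}=2\eta\,\mathbb E[\chi x]+\eta^2\,\mathbb E[\chi^2],\qquad \frac{d\theta}{d\alpha}=-\eta\,\mathbb E[\chi]. \tag{1}$$

### 3.2 Gaussian moments and positive correlation

Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and upper tail, and let $c=\varphi(0)\in(0.398,0.4)$. With $\rho=R/\sqrt Q$ we may write $x=\sqrt Q\,u$ and $y=\rho u+\sqrt{1-\rho^2}\,z$, where $u,z$ are independent standard Gaussians. Direct integration and $\mathbb E[x\mid y]=Ry$ give

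$$\mathbb E[\tau]=c,\qquad \mathbb E[\tau y]=\mathbb E[\tau^2]=\tfrac12,\qquad \mathbb E[\tau x]=\tfrac R2, \tag{2}$$

$$\mathbb E[u\,\mathbb 1\{u>m\}]=\varphi(m),\qquad \mathbb E[u^2\,\mathbb 1\{u>m\}]=\bar\Phi(m)+m\varphi(m). \tag{3}$$

If $R\ge0$ and $f,g$ are nondecreasing functions of polynomial growth, then

$$\operatorname{Cov}\big(f(y),g(x)\big)\ge0. \tag{4}$$

Indeed, $F(u)=\mathbb E[f(y)\mid u]$ and $G(u)=g(\sqrt Q\,u)$ are both nondecreasing. With $\tilde u$ an independent copy of $u$, twice the covariance equals $\mathbb E[(F(u)-F(\tilde u))(G(u)-G(\tilde u))]$, whose integrand is nonnegative.

## 4 METHODOLOGY

### 4.1 Problem formulation

**Definition 1 (margin, dormancy, reference point).** The *margin* of a state is $m=\theta/\sqrt Q$ and its *activity* is $a=\mathbb E[\mathbb 1]=\bar\Phi(m)$. The state is *dormant* if $m\ge2$. The *trained state* is $(1,1,0)$. A *reference point* is a state with

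$$R_\infty=\frac{\eta}{2(\delta+\eta)},\qquad \theta_\infty=-c,\qquad Q_\infty=\frac{R_\infty}2+\frac\eta2\,\mathbb E[\chi^2],$$

where the expectation is evaluated at $(Q_\infty,R_\infty,\theta_\infty)$.

We measure the learning rate by

$$\epsilon=\eta/\delta,\qquad \nu=\eta+\epsilon .$$

Both are $O(\eta)$ at fixed $\delta$.

### 4.2 Why a slow unit stays active

A unit that learns slowly cannot follow the direction of the teacher, but it can learn the teacher's mean output $c$. The unit with zero weights and threshold $-c$ outputs exactly that constant. The squared distance to it in parameter space is

$$V=Q+(\theta+c)^2 .$$

Learning reduces $V$ through the active inputs. Correlation with the teacher works against this, but in the time $\eta\alpha$ inequality (4) limits its contribution to $R$. Drift reduces $\epsilon R$ at exactly the rate $R$, so the two effects cancel in

$$W=V+\epsilon R .$$

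Two bounds then sustain each other. While the margin is at most one, enough inputs are active to pull $W$ down to order $\nu$. While $W\le3/2$, a unit at margin one has so short a weight vector that its margin must fall.

### 4.3 Where the unit comes to rest

**Theorem 2 (small learning rate at fixed drift).** *Let $\delta,\eta>0$. Equations (1) have a solution from the trained state, and every maximal such solution has the following properties.*

*(a) If $\nu\le1/20$, the solution exists and satisfies $m(\alpha)<1$ for all $\alpha\ge0$. In particular the unit is never dormant.*

*(b) If $\nu<10^{-4}$, that is, if*
$$\eta<\eta_{\rm low}(\delta):=10^{-4}\,\frac{\delta}{1+\delta},$$
*then there is exactly one reference point, and it has $0<Q_\infty,R_\infty\le\nu/2$. The solution converges to a fixed point within $2\times10^{-7}$ of the reference point in each coordinate. At that fixed point*
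$$m<-7,\qquad 0<R\le\nu/2,\qquad Q\le V\le30\nu .$$

The ReLU is 1-Lipschitz, so the output $\max(x-\theta,0)$ differs from $c$ by at most $\mathbb E[(x-\theta-c)^2]=V$ in mean square. The resting unit therefore outputs nearly the teacher's mean, with little dependence on the input. The proof is in Appendix A.

## 5 COMPARISON

### 5.1 The theorem contains the original statement

Proposition A.14 of Anonymous (2026) asserts a margin below $2$ at all times, convergence to a fixed point within $3\times10^{-4}$ of the reference point, a squared length and overlap of order $\eta$, and a final margin below $-3$. Theorem 2 implies each of these.

The threshold on $\eta$ that their proof supplies is at most $\delta/(1.3\times10^5+1.45\times10^4\,\delta)$. This is below our $\eta_{\rm low}(\delta)$ for every $\delta$, and the range in part (a) is more than 700 times as wide. At $\delta=0.3$ their threshold is about $2.2\times10^{-6}$, against $2.3\times10^{-5}$ in part (b) and $1.2\times10^{-2}$ in part (a). On their smaller range the enclosure also bounds the peak margin by $0.39$. That bound is not part of their statement, and we do not recover it.

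### 5.2 The proof needs no computed trajectory

The original proof uses a reduced system, a validated integration of it, a second interval computation for the tube, six inequalities on the faces of a box, and explicit derivatives of truncated moments. Here the function $W$ and one sign check replace the reduced system, both computations and the box. One application of Hölder's inequality replaces the explicit derivatives. The only Gaussian values needed are $\varphi(0)$, $\varphi(1)$ and $\bar\Phi(1)$, to at most four decimals.

## 6 CONCLUSION

At small learning rates a thresholded ReLU unit under drift approaches the constant unit that outputs the teacher's mean. Measuring the distance to that unit gives an elementary proof that dormancy does not occur and that the trajectory converges. Like the original, our result concerns the large-dimension equations, and our threshold shrinks as the drift slows. It remains far below the numerical boundary of Anonymous (2026), which stays at or above $\eta=0.554$.

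## AI USE STATEMENT

An AI system produced the proofs and the text of this paper.

## REPRODUCIBILITY STATEMENT

No code or data are involved. Section 3 and Appendix A contain every step of the proof.

## A PROOFS

Appendix A.1 bounds the vector field, Appendix A.2 proves part (a), Appendix A.3 bounds the contribution of the inactive inputs, and Appendix A.4 proves part (b).

We assume $\eta\le1/20$ in all estimates, as both parts of the theorem allow. A prime denotes the derivative in $t=\eta\alpha$, so (1) reads

$$R'=\mathbb E[\chi y]-R/\epsilon,\qquad Q'=2\,\mathbb E[\chi x]+\eta\,\mathbb E[\chi^2],\qquad \theta'=-\mathbb E[\chi].$$

Put $b=\theta+c$ and $r=x-b$. Then

$$V=Q+b^2=\mathbb E[r^2],\qquad \chi=(\tau-c-r)\,\mathbb 1,\qquad V'=2\,\mathbb E[\chi r]+\eta\,\mathbb E[\chi^2]. \tag{5}$$

Write $D=\mathbb E[r^2\,\mathbb 1]$ for the part of $V$ carried by the active inputs.

### A.1 Bounds on the vector field

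**Lemma A.1 (overlap, length and distance).** *At every state with $R\ge0$:*

*(i) $\frac a2-aR\le\mathbb E[\chi y]\le\frac12-aR$;*

*(ii) $Q'\ge-2Q$, and $Q'\ge R-2Q$ if $\theta\le0$;*

*(iii) $V'\le R-(2-\eta)D+\frac\eta2$.*

*Proof.* By (3), $\mathbb E[(x-\theta)x\mathbb 1]=aQ$. Since $\mathbb E[y\mid x]=Rx/Q$, also $\mathbb E[(x-\theta)y\mathbb 1]=aR$. Hence

$$\mathbb E[\chi y]=\mathbb E[\tau^2\mathbb 1]-aR,\qquad \mathbb E[\chi x]=\mathbb E[\tau x\mathbb 1]-aQ .$$

By (2) and (4), $a/2\le\mathbb E[\tau^2\mathbb 1]\le1/2$, which gives (i). If $\theta\ge0$ then $\tau x\mathbb 1\ge0$. If $\theta\le0$ then $\tau x\mathbb 1\ge\tau x$, whose mean is $R/2$. This gives (ii).

For (iii), the function $x-r\mathbb 1$ equals $x$ for $x\le\theta$ and $\theta+c$ for $x>\theta$, so it is nondecreasing in $x$. By (4),

$$C:=\mathbb E[(\tau-c)\,r\mathbb 1]=\operatorname{Cov}(\tau,r\mathbb 1)\le\operatorname{Cov}(\tau,x)=R/2 .$$

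Now $\mathbb E[\chi r]=C-D$ and $\mathbb E[\chi^2]=\mathbb E[(\tau-c)^2\mathbb 1]-2C+D\le\frac12-2C+D$. Substituting in (5),

$$V'\le2(1-\eta)C-(2-\eta)D+\tfrac\eta2\le R-(2-\eta)D+\tfrac\eta2 .\qquad\square$$

**Lemma A.2 (margin one).** *Consider a state with $R\ge0$.*

*(i) If $m\le1$, then $D\ge0.0086\,V$.*

*(ii) If $m=1$ and $V\le3/2$, then $(\theta-\sqrt Q)'<0$.*

*Proof.* Put $q=\sqrt Q$, $a_1=\bar\Phi(1)>0.1586$ and $\varphi_1=\varphi(1)\in(0.2419,0.242)$. By (3), the integrals of $1$, $u$ and $u^2$ over the event $\{u>1\}$ are $a_1$, $\varphi_1$ and $a_1+\varphi_1>0.4$.

(i) The active event contains $\{u>1\}$, and $r=qu-b$. Therefore $D\ge(a_1+\varphi_1)q^2-2\varphi_1qb+a_1b^2$, and

$$D-0.0086\,V\ge0.3914\,q^2-2(0.242)\,q|b|+0.15\,b^2\ge0,$$

because $0.3914\times0.15>0.242^2$.

(ii) Here $\theta=q$, so $q^2+(q+c)^2\le3/2$, which forces $q<0.65$. We have $q'=Q'/(2q)\ge\mathbb E[\chi u]$ and $\chi=(\tau-q(u-1))\mathbb 1$, with $\mathbb 1=\mathbb 1\{u>1\}$. Applying (4) to the nondecreasing function $(1+u)\mathbb 1$,

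$$\begin{aligned}(\theta-q)'\le-\mathbb E[\chi(1+u)]&=q\,\mathbb E[(u^2-1)\mathbb 1]-\mathbb E[\tau(1+u)\mathbb 1]\\&\le q\varphi_1-c\,(a_1+\varphi_1)\\&<0.65\times0.242-0.398\times0.4<0.\qquad\square\end{aligned}$$

### A.2 The unit never goes dormant

We use Peano's theorem with continuation (Hartman, 1964, Chapter II). A continuous vector field on an open set has a maximal forward solution from each point, and a maximal solution with a finite lifetime leaves every compact subset.

*Proof of existence and of Theorem 2(a).* The representation of $(x,y)$ by $(u,z)$ and dominated convergence show that the field is continuous on states. Extend it continuously to the open set $\{Q>0\}$ by clamping $\rho$ to $[-1,1]$ inside the expectations. Take any maximal solution from the trained state.

Where $R=0$, independence of $x$ and $y$ gives $R'=a/2>0$. Where $R^2=Q$ we have $x=Ry$, and so

$$(Q-R^2)'=\eta\,\mathbb E[\chi^2]+2R^2/\epsilon>0 .$$

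Thus neither $R$ nor $Q-R^2$ can become negative. The solution consists of states with $R\ge0$ and solves the original equations.

Now let $\nu\le1/20$ and $W=V+\epsilon R$. Lemma A.1(i) and (iii) give

$$W'\le\tfrac\nu2-(2-\eta)D-a\,\epsilon R .$$

As long as $m\le1$, we have $a\ge a_1>1/60$, and Lemma A.2(i) gives $(2-\eta)D\ge1.95\times0.0086\,V\ge V/60$. Hence

$$W'\le\frac{30\nu-W}{60}\qquad\text{while } m\le1. \tag{6}$$

The margin starts at $0$. Suppose it reaches $1$, and let $t_1$ be the first such time. Both $W(0)=1+c^2+\epsilon$ and $30\nu$ are at most $3/2$, so (6) gives $V\le W\le3/2$ at $t_1$. By Lemma A.2(ii), $\theta-\sqrt Q$ has a negative derivative there. This is impossible, since that function is negative before $t_1$ and zero at $t_1$.

So $m<1$, inequality (6) and $V\le3/2$ hold throughout. Lemma A.1(ii) gives $Q\ge e^{-2t}$. On bounded time intervals the solution therefore stays in a compact subset of $\{Q>0\}$, and it exists for all time. $\square$

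### A.3 The inactive inputs near the constant unit

We now use the coordinates $X=(R,b,V)$, in which $Q=V-b^2$. Put $\psi=\tau-c-r$, so that $\chi=\psi\mathbb 1$. By (2),

$$\mathbb E[\psi y]=\tfrac12-R,\qquad \mathbb E[\psi]=b,\qquad \mathbb E[\psi r]=\tfrac R2-V,\qquad \mathbb E[\psi^2]=\tfrac12-c^2-R+V .$$

The unit is inactive exactly when $r\le-c$. Writing $T[f]=\mathbb E[f\,\mathbb 1\{r\le-c\}]$, the equations become

$$\begin{aligned}R'&=\tfrac12-(1+1/\epsilon)R-T[\psi y],\\ b'&=-b+T[\psi],\\ V'&=(1-\eta)R-(2-\eta)V+\eta(\tfrac12-c^2)-T[2\psi r+\eta\psi^2].\end{aligned} \tag{7}$$

Apart from the terms $T[f]$, this system is affine. Each $T[f]$ is the mean of a fixed function of $(r,y)$, so it depends on $X$ only through the law of that pair.

**Lemma A.3 (the tail estimate).** *Let $f$ be one of $\psi y$, $\psi$, $\psi^2$ and $2\psi r+\eta\psi^2$. At a state with $V\le0.003$ and $2R^2\le Q$, the function $T[f]$ is smooth in $X$, and*

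$$m<-7,\qquad |T[f]|<10^{-7},\qquad |\partial_RT[f]|+|\partial_bT[f]|+|\partial_VT[f]|\le\tfrac12 .$$

*Proof.* Each of $|b|$, $|R|$ and $\sqrt Q$ is at most $\sqrt V<0.055$, so $\theta=b-c<-1/3$. By Cauchy–Schwarz,

$$c^2=(b-m\sqrt Q)^2\le(1+m^2)V,$$

which gives $m<-7$. The inactive event has probability $p=\bar\Phi(|m|)\le e^{-m^2/2}$.

Write $\|\cdot\|_n$ for the $L^n$ norm. A standard Gaussian has $L^8$ norm $105^{1/8}<2$. Hence $\|r\|_8<0.2$ and $\|\psi\|_8<2.6$, and Cauchy–Schwarz gives $\|f\|_4\le8$ in all four cases. By Hölder's inequality,

$$|T[f]|\le8\,p^{3/4}\le8\,e^{-147/8}<10^{-7}.$$

Given $y$, the variable $r$ is Gaussian with mean $Ry-b$ and variance $S=V-b^2-R^2\ge Q/2>0$. The pair $(r,y)$ thus has a nondegenerate Gaussian density that is smooth in $X$. Since $f$ grows polynomially, $T[f]$ is smooth and may be differentiated under the integral.

Let $\zeta=(r-Ry+b)/\sqrt S$, a standard Gaussian independent of $y$. In a direction $k=(k_R,k_b,k_V)\in[-1,1]^3$, the derivative of the log-density is

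$$\ell=\frac{\zeta\,(k_Ry-k_b)}{\sqrt S}+\frac{(\zeta^2-1)(k_V-2bk_b-2Rk_R)}{2S}.$$

We have $\|\zeta(k_Ry-k_b)\|_4\le6$, $\|\zeta^2-1\|_4\le5$ and $\sqrt S<0.055$. Therefore

$$\|\ell\|_4\le\frac6{\sqrt S}+\frac{5\times1.22}{2S}\le\frac4S\le\frac8Q=\frac{8m^2}{\theta^2}\le72\,m^2 .$$

Hölder's inequality now gives

$$|\partial_kT[f]|=\big|\mathbb E[f\,\ell\,\mathbb 1\{r\le-c\}]\big|\le\|f\|_4\,\|\ell\|_4\,p^{1/2}\le576\,m^2e^{-m^2/4}.$$

The right-hand side decreases in $m^2$ for $m^2\ge4$ and is below $0.14$ at $m^2=49$. Maximizing over $k$ proves the last claim. $\square$

### A.4 Convergence and the location of the limit

*Proof of Theorem 2(b).* Let $\nu<10^{-4}$. We show that Lemma A.3 eventually applies, deduce convergence, and compare the limit with the reference point.

**The tail estimate applies at late times.** By (6), $\limsup V\le30\nu<0.003$. So eventually $V\le0.003$, and then $\theta<0$ and $a\ge1/2$. From that time on, Lemma A.1(i) and (ii) give

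$$\tfrac14-(1+1/\epsilon)R\le R'\le\tfrac12-R/\epsilon,\qquad Q'\ge R-2Q .$$

These linear inequalities imply

$$\epsilon/5\le\liminf R\le\limsup R\le\epsilon/2,\qquad \liminf Q\ge\epsilon/10 . \tag{8}$$

Since $2(\epsilon/2)^2<\epsilon/10$, both hypotheses of Lemma A.3 hold from some time $t_0$ on.

**The velocity decays.** For $t\ge t_0$, differentiating (7) shows that $Y=X'$ obeys $Y'=(J+K(t))Y$, where

$$J=\begin{pmatrix}-(1+1/\epsilon)&0&0\\0&-1&0\\1-\eta&0&-(2-\eta)\end{pmatrix}$$

and $K(t)$ collects the derivatives of the tail terms. By Lemma A.3, each row of $K(t)$ has absolute sum at most $1/2$. For small $h>0$, each row of $I+hJ$ has absolute sum at most $1-h$. In the maximum norm, therefore,

$$|Y(t+h)|\le(1-h/2)\,|Y(t)|+o(h),$$

and so $|Y(t)|\le e^{-(t-t_0)/2}|Y(t_0)|$.

The velocity is integrable, so $X$ converges to a point $X_*=(R_*,b_*,V_*)$. By (8) this point is a state, with $Q_*\ge\epsilon/10$ and $0<R_*\le\nu/2$. The field is continuous there and equals $\lim Y=0$, so $X_*$ is a fixed point. It inherits $V_*\le30\nu$ and $2R_*^2\le Q_*$, and Lemma A.3 puts its margin below $-7$.

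**The reference point exists and is unique.** Fix $b=0$ and $R=R_\infty=\epsilon/(2(1+\epsilon))$, so that $V=Q$. Reference points are the zeros, on $Q\ge R_\infty^2$, of the continuous function

$$\begin{aligned}H(Q)&=2Q-R_\infty-\eta\,\mathbb E[\chi^2]\\&=(2-\eta)Q-(1-\eta)R_\infty-\eta(\tfrac12-c^2)+\eta\,T[\psi^2].\end{aligned} \tag{9}$$

Because $0\le\mathbb E[\chi^2]\le\mathbb E[\psi^2]\le\frac12+Q$, the function $H$ is negative for $Q<R_\infty/2$ and positive for $Q\ge\nu/2$. It therefore has a zero, and every zero lies in $[R_\infty/2,\nu/2]$. On that interval $2R_\infty^2\le Q\le0.003$, so Lemma A.3 applies and gives $dH/dQ\ge2-3\eta/2>0$. The zero $Q_\infty$ is unique.

**The two points are close.** Put $\gamma=10^{-7}$. At $X_*$, the first two lines of (7) and Lemma A.3 give

$$|R_*-R_\infty|<\gamma,\qquad |\theta_*-\theta_\infty|=|b_*|<\gamma .$$

Adding the equation $H(Q_\infty)=0$, in the form (9), to the third line of (7) at $X_*$ gives

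$$(2-\eta)\,|V_*-Q_\infty|\le(1-\eta)\gamma+\gamma+\eta\gamma=2\gamma .$$

Finally $Q_*=V_*-b_*^2$, so $|Q_*-Q_\infty|\le2\gamma/(2-\eta)+\gamma^2<2\gamma$. $\square$
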